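\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\def\*#1{\mathbf{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}

\begin{document}

\title{On the Second Order Convergence of NEAR-DGD:\\ A Proof without Invariant Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
NEAR-DGD minimizes a sum of smooth functions over a network by alternating a local gradient step with several rounds of averaging. Iakovidou and Wei proved that, for nonconvex objectives and under a Kurdyka-\L ojasiewicz assumption, its iterates converge from almost every initial point to a second order stationary point of a Lyapunov function. Their proof rests on the center-stable manifold theorem. We give a short, self-contained proof under the same assumptions and for the same steplengths, in which no invariant manifold or graph is constructed or cited. Near a strict saddle, a perfect-square identity shows that two points which differ by an unstable eigenvector cannot both stay trapped. The trapped points then have measure zero by Fubini's theorem. We also recover the fact that the limits approach the second order stationary points of the original problem as the number of averaging rounds grows.
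\end{abstract}

\section{Introduction}
Suppose that each of the $n\geq2$ nodes of a connected, undirected graph holds a smooth, possibly nonconvex function $f_i:\R^p\to\R$, and that the nodes wish to solve
\begin{equation}
\label{eq:prob}
\min_{x\in\R^p} f(x)=\sum_{i=1}^n f_i(x)
\end{equation}
by exchanging messages with their neighbors. In the method NEAR-DGD$^t$ of Berahas, Bollapragada, Keskar and Wei~\cite{bbkw}, they perform $t$ rounds of averaging for each local gradient step.

Iakovidou and Wei~\cite{iw} analyzed the nonconvex case by means of a Lyapunov function $\mL_t$. Their main result has two parts. With $L$ the Lipschitz constant of the gradients, the iterates converge to a critical point of $\mL_t$ for every steplength $\alpha<2/L$~\cite[Thm.~III.8]{iw}. If $\alpha<1/L$ and the initial point is random, the limit is almost surely second order stationary~\cite[Thm.~III.12]{iw}.

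The depth of this result lies in the second part. It is deduced from the saddle avoidance theorem of Lee et al.~\cite{lee}, which in turn invokes the center-stable manifold theorem~\cite[Thm.~III.7]{shub}. Recent works prove the required local statement directly, in settings far more general than ours. Mu\c{s}at and Boumal~\cite{mb} use the graph transform, and Qiu et al.~\cite{qiu} use the Lyapunov-Perron method. All of these routes split the space into center-stable and unstable parts, and then solve a fixed point problem in a space of functions or sequences to build a graph containing the trapped points.

\subsection{Contributions}
We prove both parts at full strength without building such a graph. To show that the trapped points form a null set, it suffices to show that each line in one fixed direction contains \emph{at most} one of them. The existence of trapped points, which is what the fixed point constructions deliver, is never needed. In suitable coordinates the Jacobian $\*A$ of the iteration is symmetric, and the required uniqueness comes from the fact that the form $q(\*d)=\|\*A\*d\|^2-\theta\|\*d\|^2$ satisfies
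\[
q(\*A\*d)-\theta q(\*d)=\|(\*A^2-\theta I)\*d\|^2 .
\]
This identity replaces the splitting, the cutoff of the nonlinearity, the function space and the contraction estimates. The same coordinates make the determinant and inertia computations of~\cite{iw} unnecessary. For the first part, a single eventually monotone scalar sequence replaces the passage from subsequential to local to global convergence. Beyond calculus and linear algebra, we use only Fubini's theorem, the existence of countable subcovers in $\R^N$, and the fact that Lipschitz maps between subsets of $\R^N$ send null sets to null sets.

Several ideas are borrowed. Viewing a decentralized method as gradient descent on a penalized function is standard~\cite{zy,dsk}, and the square root substitution that we use appears for one averaging round in~\cite{decentlam}. Inequality~\eqref{eq:length} is the usual Kurdyka-\L ojasiewicz estimate~\cite{ama,abs}, and our monotone quantity is the one that~\cite[Lemma~III.7]{iw}, following~\cite{abs}, assumes to be small at the initial point. Inequality~\eqref{eq:cone} is a cone condition. Such conditions are a classical ingredient of stable manifold proofs, and they are expressed through indefinite quadratic forms in~\cite{lew,zgl}. Jin et al.~\cite{jin} compare two runs that differ along a direction of negative curvature in order to bound the width of the region where gradient descent stalls, over a finite horizon and for a Lipschitz Hessian. The countable covering argument is from~\cite{pp,lee}. Our contribution is the simplification: the explicit form $q$, and its use as the whole of the local argument.

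\subsection{Notation}
A bold vector $\*x\in\R^{np}$ has blocks $x_1,\dots,x_n\in\R^p$ with mean $\bar x$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $I$ for an identity matrix, $1_n$ for the all-ones vector, and $\otimes$ for the Kronecker product. The averaging projector is given by $\*M\*x=1_n\otimes\bar x$. For a map $g$, the Jacobian is $Dg$, the $k$-th iterate is $g^k$, and $g^{-k}(E)$ is the preimage of $E$ under $g^k$. A set is \emph{null} if it has Lebesgue measure zero.

\subsection{Organization}
Section~\ref{sec:method} recalls the method and the standing assumptions. Section~\ref{sec:analysis} contains all the proofs, and Section~\ref{sec:conclusion} comments on their scope.

\section{The NEAR-DGD method}
\label{sec:method}
Let $\*f(\*x):=\sum_{i=1}^n f_i(x_i)$, and let $\*W\in\R^{n\times n}$ be the matrix of averaging weights. Every assumption in this paper is also made in~\cite{iw}. The following three hold throughout.

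\begin{assum}\textbf{(Consensus matrix)}
\label{as:W}
$\*W$ is symmetric, doubly stochastic and positive definite. Its entry $w_{ij}$ is positive exactly when $i=j$ or the nodes $i,j$ are adjacent.
\end{assum}

\begin{assum}\textbf{(Lipschitz gradient)}
\label{as:L}
$\nabla\*f$ is $L$-Lipschitz on $\R^{np}$.
\end{assum}

\begin{assum}\textbf{(Coercivity)}
\label{as:coercive}
$\*f(\*x)\to\infty$ as $\|\*x\|\to\infty$.
\end{assum}

Put $\*Z:=\*W\otimes I\in\R^{np\times np}$, a symmetric matrix with eigenvalues in $(0,1]$. Because the graph is connected, the second largest eigenvalue $\beta$ of $\*W$ is less than $1$, and $\|\*Z^t-\*M\|=\beta^t$. Given an integer $t\geq1$, a steplength $\alpha>0$ and a point $\*y_0\in\R^{np}$, NEAR-DGD$^t$ computes
\begin{equation}
\label{eq:method}
\*x_k=\*Z^t\*y_k,\qquad \*y_{k+1}=\*x_k-\alpha\nabla\*f(\*x_k).
\end{equation}

\section{Convergence Analysis}
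\label{sec:analysis}
The Lyapunov function of Iakovidou and Wei is
\begin{equation}
\label{eq:lyap}
\mL_t(\*y):=\*f(\*Z^t\*y)+\frac1{2\alpha}\langle\*y,(\*Z^t-\*Z^{2t})\*y\rangle .
\end{equation}
Its quadratic term is nonnegative. Since $\mL_t$ is $\mathcal C^1$, their Kurdyka-\L ojasiewicz (KL) assumption takes the following form, which we adopt from now on.

\begin{assum}\textbf{(KL property)}
\label{as:kl}
For each $\*y^\star\in\R^{np}$ there are a neighborhood $U$ of $\*y^\star$, an $\eta\in(0,\infty]$, and a continuous concave $\phi:[0,\eta)\to[0,\infty)$, which vanishes at $0$ and is $\mathcal C^1$ with $\phi'>0$ on $(0,\eta)$, such that
\begin{equation}
\label{eq:kl}
\phi'\big(\mL_t(\*y)-\mL_t(\*y^\star)\big)\,\|\nabla\mL_t(\*y)\|\geq1
\end{equation}
whenever $\*y\in U$ and $0<\mL_t(\*y)-\mL_t(\*y^\star)<\eta$.
\end{assum}

Let $\*S:=\*Z^{t/2}$. This matrix is symmetric positive definite and $\|\*S\|\leq1$. Define $\*u_k:=\*S\*y_k$ and
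\[
F(\*u):=\mL_t(\*S^{-1}\*u)=\*f(\*S\*u)+\frac{\|\*u\|^2-\|\*S\*u\|^2}{2\alpha}.
\]
The gradient descent map of $F$ is
\begin{equation}
\label{eq:g}
g(\*u):=\*u-\alpha\nabla F(\*u)=\*S\big(\*S\*u-\alpha\nabla\*f(\*S\*u)\big).
\end{equation}
As $\*S\*u_k=\*x_k$, the recursion~\eqref{eq:method} says exactly that $\*u_{k+1}=g(\*u_k)$. Thus NEAR-DGD$^t$ is gradient descent on $F$.

\subsection{Convergence to critical points}
We first check that each step decreases $F$.

\begin{lem}\textbf{(Descent)}
\label{lem:descent}
If $\alpha<2/L$, then
\[
F(\*u_{k+1})\leq F(\*u_k)-\rho\|\*u_{k+1}-\*u_k\|^2,
\]
where $\rho:=\frac1\alpha-\frac12\max\{L,\frac1\alpha\}>0$.
\end{lem}

\begin{proof}
Let $\*d:=\*u_{k+1}-\*u_k=-\alpha\nabla F(\*u_k)$. We bound the first term of $F$ using Assumption~\ref{as:L} and expand the second exactly:
\begin{multline*}
F(\*u_{k+1})\leq F(\*u_k)+\langle\nabla F(\*u_k),\*d\rangle\\
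+\frac L2\|\*S\*d\|^2+\frac{\|\*d\|^2-\|\*S\*d\|^2}{2\alpha}.
\end{multline*}
The inner product equals $-\|\*d\|^2/\alpha$. Since $\|\*S\*d\|\leq\|\*d\|$, the last two terms sum to at most $\frac12\max\{L,\frac1\alpha\}\|\*d\|^2$.
\end{proof}

The first part of the main result follows directly.

\begin{thm}\textbf{(Global convergence)}
\label{thm:conv}
If $\alpha<2/L$, then for every $\*y_0$ the sequence $\{\*y_k\}$ converges to a critical point $\*y^\infty$ of $\mL_t$. Unless the sequence is eventually constant, \eqref{eq:kl} holds with $\*y^\star=\*y^\infty$ and $\*y=\*y_k$ for all large $k$.
\end{thm}

\begin{proof}
We have $\*f(\*S\*u_k)\leq F(\*u_k)\leq F(\*u_0)$. By coercivity $\{\*u_k\}$ is bounded, so it has a cluster point $\*u^\infty=\*S\*y^\infty$, and $l_k:=F(\*u_k)-F(\*u^\infty)$ decreases to $0$. It suffices to prove that $\*u_k\to\*u^\infty$. Indeed, this gives $g(\*u^\infty)=\*u^\infty$, and hence $\nabla\mL_t(\*y^\infty)=\*S\nabla F(\*u^\infty)=\*0$.

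If some $l_k$ is zero, then by Lemma~\ref{lem:descent} the sequence is constant from that index on, and we are done. Otherwise, take $U,\eta,\phi$ from Assumption~\ref{as:kl} at $\*y^\infty$, and drop finitely many terms so that $0<l_k<\eta$ for all $k$. Choose $r>0$ such that $\|\*u-\*u^\infty\|<r$ implies $\*S^{-1}\*u\in U$. Note that
\[
\|\*u_{k+1}-\*u_k\|=\alpha\|\nabla F(\*u_k)\|\geq\alpha\|\nabla\mL_t(\*y_k)\| .
\]
Whenever $\|\*u_k-\*u^\infty\|<r$, the concavity of $\phi$, Lemma~\ref{lem:descent} and~\eqref{eq:kl} therefore give, in this order,
\begin{equation}
\label{eq:length}
\begin{split}
\phi(l_k)-\phi(l_{k+1})&\geq\phi'(l_k)(l_k-l_{k+1})\\
&\geq\rho\,\phi'(l_k)\|\*u_{k+1}-\*u_k\|^2\\
&\geq\alpha\rho\,\|\*u_{k+1}-\*u_k\|.
\end{split}
\end{equation}
Now set
\[
\psi_k:=\|\*u_k-\*u^\infty\|+\frac{\phi(l_k)}{\alpha\rho}.
\]
By~\eqref{eq:length} and the triangle inequality, $\psi_k<r$ implies $\psi_{k+1}\leq\psi_k$. A subsequence of $\{\psi_k\}$ tends to $0$. So $\psi_k$ falls below $r$, is non-increasing from then on, and tends to $0$. Hence $\*u_k\to\*u^\infty$. In particular $\*y_k\in U$ for large $k$, which gives the last claim.
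\end{proof}

\subsection{Second order guarantees}
For the remaining results we also need second derivatives.

\begin{assum}\textbf{(Differentiability)}
\label{as:C2}
$\*f$ is of class $\mathcal C^2$.
\end{assum}

\begin{defi}\textbf{(Types of critical points)}
A critical point of a $\mathcal C^2$ function is \emph{second order stationary} if the Hessian there is positive semidefinite, and a \emph{strict saddle} otherwise. The function has the \emph{strict saddle property} if all its second order stationary points are local minimizers.
\end{defi}

The next lemma takes the place of the center-stable manifold theorem.

\begin{lem}\textbf{(Trapped points form a null set)}
\label{lem:trap}
Let $g:\R^N\to\R^N$ be a $\mathcal C^1$ map, and suppose that $\*A:=Dg(\*u^\star)$ is symmetric with an eigenvalue $\lambda>1$. Then for every sufficiently small closed ball $\mB$ centered at $\*u^\star$, the set
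\[
\mK(\mB):=\{\*u: g^k(\*u)\in\mB\text{ for all }k\geq0\}
\]
is null.
\end{lem}

\begin{proof}
Pick $\theta\in(1,\lambda^2)$ that is not an eigenvalue of $\*A^2$, so that $\*Q:=\*A^2-\theta I$ is invertible. Let
\[
q(\*d):=\langle\*d,\*Q\*d\rangle=\|\*A\*d\|^2-\theta\|\*d\|^2 .
\]
Since $\*A\*Q\*A-\theta\*Q=\*Q^2$, there is $c>0$ such that
\begin{equation}
\label{eq:square}
q(\*A\*d)-\theta q(\*d)=\|\*Q\*d\|^2\geq c\|\*d\|^2\quad\text{for all }\*d.
\end{equation}
Let $\varepsilon:=\max_{\*u\in\mB}\|Dg(\*u)-\*A\|$, which tends to $0$ with the radius of $\mB$. For $\*a,\*b\in\mB$ and $\*d:=\*a-\*b$, the mean value inequality gives $g(\*a)-g(\*b)=\*A\*d+\*e$ with $\|\*e\|\leq\varepsilon\|\*d\|$. Moreover,
\[
|q(\*A\*d+\*e)-q(\*A\*d)|\leq\|\*Q\|\big(2\|\*A\|\varepsilon+\varepsilon^2\big)\|\*d\|^2 .
\]
For small $\mB$ this is at most $c\|\*d\|^2$, and then~\eqref{eq:square} yields
\begin{equation}
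\label{eq:cone}
q\big(g(\*a)-g(\*b)\big)\geq\theta\,q(\*a-\*b)\quad\text{for all }\*a,\*b\in\mB .
\end{equation}

If $\*a,\*b\in\mK(\mB)$, we can iterate~\eqref{eq:cone} to get
\[
\theta^k q(\*a-\*b)\leq q\big(g^k(\*a)-g^k(\*b)\big)\quad\text{for all }k.
\]
The right side is bounded and $\theta>1$, so $q(\*a-\*b)\leq0$. But a unit eigenvector $\*v$ for $\lambda$ has $q(s\*v)=(\lambda^2-\theta)s^2>0$ for all $s\neq0$. Hence each line parallel to $\*v$ contains at most one point of $\mK(\mB)$. This set is closed, so it is null by Fubini's theorem.
\end{proof}

We can now prove the second part of the main result.

\begin{thm}\textbf{(Convergence to second order stationary points)}
\label{thm:main}
Let $\alpha<1/L$. For all $\*y_0$ outside a null set, $\{\*y_k\}$ converges to a second order stationary point of $\mL_t$. In particular, this happens almost surely when $\*y_0$ is drawn from a distribution with a density on $\R^{np}$. If $\mL_t$ has the strict saddle property, that point is a local minimizer.
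\end{thm}

\begin{proof}
By Theorem~\ref{thm:conv}, $\{\*u_k\}$ converges to a critical point $\*u^\infty=\*S\*y^\infty$ of $F$. Since $\nabla^2\mL_t(\*y^\infty)=\*S\nabla^2F(\*u^\infty)\*S$ and $\*y_0=\*S^{-1}\*u_0$, it suffices to show that the points $\*u_0$ for which $\*u^\infty$ is a strict saddle of $F$ form a null set.

At a strict saddle of $F$, the Jacobian $Dg=I-\alpha\nabla^2F$ is symmetric and has an eigenvalue greater than $1$. So Lemma~\ref{lem:trap} provides a ball around each strict saddle. Select countably many of these balls, $\mB_1,\mB_2,\dots$, whose interiors cover all the strict saddles. A sequence that converges to a strict saddle eventually stays in one $\mB_j$, so it starts in
\begin{equation}
\label{eq:bad}
\bigcup_{j}\bigcup_{k\geq0}g^{-k}\big(\mK(\mB_j)\big).
\end{equation}
Let $\sigma>0$ be the smallest eigenvalue of $\*S$. By~\eqref{eq:g} and Assumption~\ref{as:L},
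\[
\|g(\*a)-g(\*b)\|\geq\sigma^2(1-\alpha L)\|\*a-\*b\|\quad\text{for all }\*a,\*b .
\]
Thus $g$ has a Lipschitz inverse on its image, and preimages of null sets under $g$ are null. So~\eqref{eq:bad} is a countable union of null sets.
\end{proof}

For completeness, we also derive the consequences for Problem~\eqref{eq:prob} that are drawn in~\cite[Cors.~III.10 and~III.13]{iw}. Here $\alpha$ and $\*y_0$ are fixed, Assumption~\ref{as:kl} holds for every $t$, and the limits $\*y^\infty$ and $\*x^\infty:=\*Z^t\*y^\infty$ depend on $t$.

\begin{cor}\textbf{(Many consensus rounds)}
If $\alpha<2/L$, there is a constant $B$ independent of $t$ such that
\[
\|\*x^\infty-\*M\*x^\infty\|\leq B\beta^t,\qquad
\|\nabla f(\bar x^\infty)\|\leq\sqrt n\,LB\beta^t .
\]
If $\alpha<1/L$, then for all $\*y_0$ outside a null set, the distance from each $x_i^\infty$ to the set of second order stationary points of $f$ tends to $0$ as $t\to\infty$.
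\end{cor}

\begin{proof}
For every $t$,
\[
\*f(\*x^\infty)\leq\mL_t(\*y_0)\leq\max_{\|\*x\|\leq\|\*y_0\|}\*f(\*x)+\frac{\|\*y_0\|^2}{2\alpha}.
\]
By coercivity, $\*x^\infty$ is bounded uniformly in $t$. So is $\*y^\infty=\*x^\infty-\alpha\nabla\*f(\*x^\infty)$, say by $B$. The first estimate follows from $\*x^\infty-\*M\*x^\infty=(\*Z^t-\*M)\*y^\infty$.

Since $\*Z$ fixes $1_n\otimes w$ for every $w\in\R^p$, \eqref{eq:lyap} gives
\begin{equation}
\label{eq:shift}
\mL_t(\*y^\infty+1_n\otimes w)=\sum_{i=1}^n f_i(x_i^\infty+w)+\text{const}.
\end{equation}
Differentiating at $w=0$, we get $\sum_i\nabla f_i(x_i^\infty)=0$. Therefore $\|\nabla f(\bar x^\infty)\|\leq\sqrt n\,\|\nabla\*f(\*M\*x^\infty)-\nabla\*f(\*x^\infty)\|$, and the second estimate follows from the first.

Finally, let $\alpha<1/L$ and let $\*y_0$ avoid the null sets of Theorem~\ref{thm:main} for all $t=1,2,\dots$. Differentiating~\eqref{eq:shift} twice gives $\sum_i\nabla^2f_i(x_i^\infty)\succeq0$ for every $t$. By continuity and the two estimates, each cluster point of $\*x^\infty$ as $t\to\infty$ has the form $1_n\otimes z$ with $\nabla f(z)=0$ and $\nabla^2f(z)\succeq0$. As $\*x^\infty$ is bounded in $t$, this proves the last claim.
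\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Once NEAR-DGD$^t$ is written as gradient descent, the theorem of Iakovidou and Wei follows from two one-step inequalities. The inequality $\psi_{k+1}\leq\psi_k$ concerns one trajectory and makes it converge. The inequality~\eqref{eq:cone} concerns two trajectories and makes convergence to a strict saddle a null event. The argument allows saddles that are degenerate or not isolated, and it asks only for continuity of the Hessian. Unlike the center-stable manifold theorem, Lemma~\ref{lem:trap} uses the symmetry of the Jacobian and does not produce a smooth invariant set. Neither restriction affects the guarantees for NEAR-DGD$^t$.

\end{document}
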